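# Erasing an emergent collective memory: a sharp threshold and the exact cost in information

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opinion model of Boschi, Cammarota and Kühn, news leaves a self-sustained trace in the interactions between agents. We determine when further news can erase this trace. The society is divided into $n$ audiences, which may receive separate signals of arbitrary shape and strength. We consider a long memory time $1/\gamma$, at least $1/\gamma$ agents, a weak background noise in the news, and campaigns lasting a bounded number of memory times. Under these assumptions there is a sharp threshold in the normalised coupling strength. Below it, a campaign fixed in advance erases the memory. Above it, every such campaign fails. For equal audiences the threshold is $4$, $8$ and $24$ for $n=1,2,3$, and $4n^2$ for $n\ge4$. Above the threshold, erasure requires observing the society, and we find the exact leading-order amount of information that is necessary and sufficient. The quadratic law comes from frustrated interactions, which let even very small audiences absorb the instability of a large one.

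**Keywords:** Opinion dynamics, Collective memory, Depolarization, Hebbian plasticity, Data-rate theorem

## 1. Introduction

A division created by past events can outlive them, because people come to trust those with whom they have agreed and to distrust the others. Models in which interactions record past agreement have been studied for societies [1] and for neural networks [2]. Boschi, Cammarota and Kühn [3] combined such interactions with external news. They showed that persistent or intermittent signals can be written into the couplings, and estimated the exposure needed. In a second paper they treated random news histories and computed a storage capacity [4].

The society of [3] is described there as irremediably shaped by its history. The evidence is that the memory survives when the news stops. This leaves open whether any later news could remove it. Simply broadcasting the opposite message does not help, since the couplings are unchanged when all opinions are reversed.

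Work on related plastic networks has produced dynamical mean-field theories [5, 6] and conditions for contractivity [7]. Particular interventions have also been designed, including random nudges [8] and closed-loop broadcasting [9] in other opinion models, and stimulation protocols that make neural populations unlearn synchrony [10]. To our knowledge, none of this work gives a limit on erasure that holds for all signals and is attained.

Here we find such a limit for the model of [3], with couplings that are never frozen. We identify the coupling strength above which no campaign fixed in advance can erase the memory. Above that strength we compute how much a successful campaign must learn about the society. Both results are asymptotic in the memory time. They assume weak background noise and a campaign lasting a bounded number of memory times.

Several ideas come from control theory and dynamical systems. Volume expansion is the obstruction behind data-rate theorems and invariance entropy [11, 12]. Strong oscillations can lower the effective gain of a saturating system [13], and in vibrational stabilization the trace is the decisive quantity [14, 15]. Lowering a Lyapunov exponent by exchanging directions is the idea of Mañé, Bochi and Viana [16]. Small systems resist this because they preserve an order [17, 18]. We prove the versions that we need. The feature of the present problem is that the signal which stabilizes the opinions also reinforces the memory.

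Section 2 introduces the model and Section 3 states the results. Section 4 describes the conflict between stability and forgetting. Section 5 proves the lower bound and Section 6 constructs campaigns that attain it. Three lemmas are proved in the appendices.

## 2. The model

There are $N$ agents with preference fields $u_i$ and expressed opinions $g(u_i)$, where $g=\operatorname{erf}$ as in [3]. They are divided into $n$ audiences $\mathcal A_a$ of sizes $w_aN$, with fixed $w_a>0$ and $\sum_a w_a=1$. Members of an audience receive the same news, which agent $i$ perceives with a personal sign $\xi_i=\pm1$. For $i\in\mathcal A_a$,

$$
du_i=\Big(-u_i+\sum_{j\ne i}J_{ij}\,g(u_j)\Big)dt+\xi_i\,(dY_a+\varepsilon\,dB_a)+\sigma\,dW_i,\tag{1}
$$

$$
\dot J_{ij}=\gamma\Big(\frac{J_0}{N}\,g(u_i)g(u_j)-J_{ij}\Big).\tag{2}
$$

The $W_i$ and $B_a$ are independent Brownian motions. These are the equations of [3], with the external information split into two parts. The term $dY_a$ is the signal sent on purpose, and $\varepsilon\,dB_a$ is a background of uncontrolled news.

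The society starts with a fully imprinted memory, given by the Mattis couplings $J_{ij}(0)=J_0\xi_i\xi_j/N$. The initial fields are $\xi_iu_0$ plus independent $\mathcal N(0,\sigma^2/2)$ variables, for a fixed number $u_0$.

### 2.1 Campaigns and erasure

A *signal* $Y$ is any right-continuous path of locally bounded variation in $\mathbb R^n$. Its amplitude is unrestricted and impulses are allowed. Since the noise is additive, (1)–(2) have a unique solution for every signal and every realization of the noise.

A *campaign of size $M$* is a random signal with values in a fixed set of at most $M$ paths. A campaigner who receives $k$ bits of polling data has $M\le2^k$, so $\log M$ measures the information used. A campaign is *blind* if $M=1$.

Averaging $g$ over the individual noise gives the response

$$
G(x)=\operatorname{erf}\Big(\frac{x}{\sqrt{1+\sigma^2}}\Big),\qquad \beta=G'(0)=\frac{2}{\sqrt{\pi(1+\sigma^2)}} .
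$$

The normalised coupling strength is $\Lambda=\beta J_0$. We say that the memory is *erased to level $\theta$* at time $t$ if

$$
\beta\|J(t)\|\le\theta ,
$$

where $\|J\|$ is the operator norm and $J_{ii}=0$. At level $1$ the retrieval equations $m_i=G(\sum_jJ_{ij}m_j)$ have only the zero solution. A small level means that the couplings have almost disappeared.

### 2.2 Agents vs audiences

Replacing $u_i$ by $\xi_iu_i$ and $J_{ij}$ by $\xi_i\xi_jJ_{ij}$, we assume from now on that all $\xi_i=1$. A bar denotes an average over an audience. Define

$$
X_a=\beta\sqrt{w_a}\,\bar u_a,\qquad H_a(X_a)=\sqrt{w_a}\,G(\bar u_a),
$$

and let the $n\times n$ matrix $K$ solve

$$
\dot K=\gamma\big(\Lambda H(X)H(X)^{\mathsf T}-K\big),\qquad K_{ab}(0)=\Lambda\sqrt{w_aw_b}.\tag{3}
$$

Then $H_a'(0)=1$, $|H|\le1$, and $K$ is positive semidefinite with $\|K\|\le\Lambda$. Averaging (1) gives

$$
dX=\big(-X+KH(X)+E\big)dt+d\hat Y+\nu\,d\hat B.\tag{4}
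$$

Here $\hat Y_a=\beta\sqrt{w_a}\,Y_a$, the process $\hat B$ is a standard Brownian motion, and $\nu$ is diagonal with $\nu_a^2=\beta^2(w_a\varepsilon^2+\sigma^2/N)$. Equation (4) defines the error $E$, which satisfies $|E|\le2\Lambda$.

Throughout, $C$ denotes constants independent of $\gamma$, $N$, $\varepsilon$ and the signal.

**Lemma 1.** *Fix $T$ and let $\gamma\to0$ with $N\ge1/\gamma$. There is an event $\Omega_\gamma$, of probability tending to one, on which the following holds for all signals simultaneously. For every $t\le T/\gamma$ and every unit interval $I\subset[0,T/\gamma]$,*

$$
\big|\beta\|J(t)\|-\|K(t)\|\big|\le C\gamma^{2/9},\qquad \int_I|E|^2\,dt\le C\gamma^{4/9}.
$$

The proof is in Appendix A.

## 3. Results overview

Set

$$
d=\begin{cases}1,&n=1,2,\\ 2,&n=3,\\ n,&n\ge4,\end{cases}
\qquad
\Phi(x)=\begin{cases}0,&x\le4,\\ \sqrt{x(x-4)}-2\operatorname{arcosh}(\sqrt x/2),&x>4,\end{cases}
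$$

and define

$$
\boxed{\ \mathcal C=d\sum_{a=1}^n\Phi\Big(\frac{\Lambda w_a}{d}\Big).\ }\tag{5}
$$

Thus $\mathcal C>0$ exactly when $\Lambda\max_aw_a>4d$.

**Theorem.** *Fix $J_0,\sigma>0$, $u_0$ and the weights $w_a$. Let $\gamma\to0$ with $N\ge1/\gamma$.*

*(a) Suppose $\gamma^{1/5}\le\varepsilon\le1$, and fix any $T$. If a family of campaigns satisfies $\limsup\gamma\log M<\mathcal C$, then the probability that the memory is erased to level $1$ at time $T/\gamma$ tends to zero. The campaigns may depend on the state of every agent, and even on the future noise.*

*(b) Suppose $0\le\varepsilon\le1/\log(1/\gamma)$, and fix $\theta>0$ and $\mathcal C'>\mathcal C$. There are a constant $T$ and campaigns with $\limsup\gamma\log M\le\mathcal C'$ which erase the memory to level $\theta$ at time $T/\gamma$, with probability tending to one. They are causal and observe only the audience means, at discrete times. If $\Lambda\max_aw_a<4d$, they can be taken blind.*

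For $\gamma^{1/5}\le\varepsilon\le1/\log(1/\gamma)$ both parts apply. The information needed for erasure is then $\mathcal C/\gamma$ to leading order, and blind erasure has the sharp threshold $\Lambda\max_aw_a=4d$. Three scenarios illustrate the result in this regime.

1. **One signal for the whole society.** The threshold is $\Lambda=4$, that is, $J_0=2\sqrt{\pi(1+\sigma^2)}$. The values $J_0=6$ and $\sigma^2=0.01$ used in [3] give $\Lambda\approx6.74$ and $\mathcal C\approx2.79$. For $\gamma=10^{-3}$, the leading term of the cost is about 4000 bits. By comparison, the noiseless reduced equations have a polarized equilibrium from $\Lambda\approx1.8$ onwards. A memory can therefore sustain itself and still be erasable without observation.

2. **Audiences of equal size.** The threshold in $\Lambda$ is $4$, $8$ and $24$ for $n=1,2,3$, and $4n^2$ for all $n\ge4$. For large $\Lambda$, about $\sqrt\Lambda/2$ audiences are necessary and sufficient for blind erasure.

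3. **A large audience and a few small ones.** If $n\ge4$ and $n>\Lambda/4$, blind erasure is possible for every choice of weights. All audiences but one may together form an arbitrarily small fixed fraction of the population. How small $\gamma$ must be then depends on that fraction.

## 4. The conflict between stability and forgetting

Write $\lambda_a=\Lambda w_a$. If $f=G(\bar u_a)^2$ denotes the activity of audience $a$, then (3) gives

$$
\dot K_{aa}=\gamma(\lambda_af-K_{aa}).\tag{6}
$$

The audience forgets only if its activity is low. On the other hand,

$$
H_a'\ge1-f.\tag{7}
$$

Indeed, $\operatorname{erf}(x)^2$ is the integral of $\pi^{-1}e^{-|p|^2}$ over the square $[-|x|,|x|]^2$. Restricting to the inscribed disc gives $\operatorname{erf}(x)^2\ge1-e^{-x^2}$, which is (7). An audience with low activity is thus highly responsive.

Equality in (7) holds at zero field and in the limit of saturation. After averaging over time, it is approached by intermittent signals that alternate between these two states.

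For a single audience this already suggests the threshold. At coupling $\kappa$, forgetting requires $\lambda f<\kappa$, while stability requires $\kappa(1-f)<1$. Both are possible for all $\kappa\in(0,\lambda]$ exactly when $\lambda<4$. With several audiences, we shall see that the instability can be shared among $d$ directions.

Accordingly, for $\lambda>4d$ let $\kappa^-<\kappa^+$ be the roots of $\kappa(1-\kappa/\lambda)=d$. They satisfy $d<\kappa^-<\kappa^+<\lambda$, and direct integration gives

$$
\int_{\kappa^-}^{\kappa^+}\Big(1-\frac d\kappa\Big)d\kappa=d\,\Phi(\lambda/d).\tag{8}
$$

Between the roots, $\lambda(1-d/\kappa)\ge\kappa$. Hence

$$
\Big(1-\frac d\kappa\Big)(\kappa-\lambda f)\le\kappa(1-f)-d
\qquad(\kappa^-\le\kappa\le\kappa^+,\ 0\le f\le1).\tag{9}
$$

This inequality converts forgetting into expansion of phase space.

## 5. The information needed for erasure

We first show that, for a given signal, large expansion is rare.

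**Lemma 2.** *Let $K$ be a fixed positive semidefinite matrix with $\|K\|\le\Lambda$, and let $F$ be any right-continuous path with left limits. Let $X(t;p)$ solve*

$$
dX=(-X+KH(X))\,dt+dF,\qquad X(0)=p,
$$

*and put $S_a(p)=K_{aa}\int_0^LH_a'(X_a(t;p))\,dt$. For every unit cube $U\subset\mathbb R^n$,*

$$
\int_U\exp\Big(\sum_a(S_a-dL)_+\Big)dp\le C,
$$

*where $C$ depends only on $n$ and $\Lambda$.*

*Proof.* The map $p\mapsto X(L;p)$ is a diffeomorphism of $\mathbb R^n$. The forcing cancels in the difference of two solutions, so the image of $U$ has diameter at most $\sqrt n+2\Lambda$. The Jacobian matrix $Z$ solves $\dot Z=(KD-1)Z$, where $D=\operatorname{diag}(H_a')$. Liouville's formula gives

$$
\int_U\exp\Big(\sum_aS_a-nL\Big)dp=\int_U\det Z\,dp\le C.\tag{10}
$$

Since all $S_a\ge0$, this proves the lemma when $d=n$.

For $n=2,3$ we have $2d\ge n$. Thus (10) controls the points where at least two of the terms $S_a-dL$ are positive. It remains to bound $\int_Ue^{S_a-dL}dp$ for a single $a$. The functions $H_a$ are odd, so we may reflect coordinates. This makes the off-diagonal entries of $K$ either all nonnegative or, only when $n=3$, all negative.

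In the nonnegative case, $Z$ has nonnegative entries and $Z_{aa}\ge e^{S_a-L}$. Integrating $Z_{aa}=\partial X_a/\partial p_a$ along $p_a$ and using the diameter bound gives $\int_Ue^{S_a-L}dp\le C$.

In the negative case, let $\{a,b,c\}=\{1,2,3\}$. The inverse $V=Z^{-1}$ solves $\dot V=V(1-KD)$. It therefore has nonnegative entries, and $V_{cc}\ge e^{L-S_c}$. In particular, $p_c$ is a strictly increasing function of $X_c$ when $X_a,X_b$ are fixed. So for fixed $p_c$ the map $(p_a,p_b)\mapsto(X_a,X_b)$ is injective. Its Jacobian determinant is

$$
V_{cc}\det Z\ge e^{S_a+S_b-2L}\ge e^{S_a-2L}.
$$

The image of each section of $U$ has bounded area, which finishes the proof. ∎

**Proof of Theorem (a).** We may assume $\mathcal C>0$. Fix a deterministic signal $Y$, and let $\mathcal D_Y$ be the event that $\Omega_\gamma$ occurs and that $Y$ erases the memory to level $1$ at time $T/\gamma$. We prove that, uniformly in $Y$,

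$$
\mathbb P(\mathcal D_Y)\le\exp\big(-(\mathcal C-o(1))/\gamma\big).\tag{11}
$$

Divide $[0,T/\gamma]$ into $m$ windows $[t_k,t_{k+1}]$ of length $L+1$, where $L$ and $m$ are both of order $\gamma^{-1/2}$. Define

$$
S_{a,k}=K_{aa}(t_k)\int_{t_k+1}^{t_{k+1}}H_a'(X_a)\,dt,\qquad
\mathcal S=\sum_{k,a}(S_{a,k}-dL)_+ .
$$

*Step 1: erasure forces expansion.* Take an audience with $\lambda_a>4d$. Let $\psi$ be a Lipschitz function supported in $[\kappa^-,\kappa^+]$, with $0\le\psi(\kappa)\le1-d/\kappa$ there, and let $\Psi$ be a primitive.

Write $\kappa=K_{aa}(t_k)$, and let $f$ be the mean activity over $[t_k+1,t_{k+1}]$. Within the window $K_{aa}$ varies by $O(\gamma L)$, and $\gamma^2L^2=O(\gamma)$. Equations (6), (9) and (7) give, in turn,

$$
\begin{aligned}
\Psi(K_{aa}(t_k))-\Psi(K_{aa}(t_{k+1}))
&=\gamma L\,\psi(\kappa)(\kappa-\lambda_af)+O(\gamma)\\
&\le\gamma L\,\big(\kappa(1-f)-d\big)_++O(\gamma)\\
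&\le\gamma\,(S_{a,k}-dL)_++O(\gamma).
\end{aligned}
$$

Initially $K_{aa}=\lambda_a>\kappa^+$. On $\mathcal D_Y$, Lemma 1 shows that its final value is at most $1+o(1)<\kappa^-$. Sum over windows and audiences, and choose each $\psi$ so that its integral is close to (8). For every $\delta>0$ and all small $\gamma$, we obtain

$$
\mathcal S\ge(\mathcal C-\delta)/\gamma\quad\text{on }\mathcal D_Y.\tag{12}
$$

*Step 2: expansion is unlikely for a reference process.* Set $\hat K(t)=0$ on $[t_k,t_k+1)$ and $\hat K(t)=K(t_k)$ on the rest of the window. The process

$$
\tilde E=E+(K-\hat K)H(X)
$$

is bounded and adapted. By Girsanov's theorem there is an equivalent measure $\mathbb Q$ under which

$$
dX=(-X+\hat KH(X))\,dt+d\hat Y+\nu\,d\tilde B,
$$

with $\tilde B$ a Brownian motion.

Given the past at $t_k$, the point $X(t_k+1)$ is Gaussian with covariance $\frac12(1-e^{-2})\nu^2$. It is independent of the later increments of $\tilde B$. The suprema of its density over the unit lattice cubes sum to at most $C\varepsilon^{-n}$. Conditioning on the later increments and applying Lemma 2 to each cube gives

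$$
\mathbb E_{\mathbb Q}\Big[\exp\sum_a(S_{a,k}-dL)_+\ \Big|\ \mathcal F_{t_k}\Big]\le C\gamma^{-n/5}.
$$

Therefore $\mathbb E_{\mathbb Q}e^{\mathcal S}\le(C\gamma^{-n/5})^m=e^{o(1/\gamma)}$. By (12) and Markov's inequality,

$$
\mathbb Q(\mathcal D_Y)\le\exp\big(-(\mathcal C-\delta-o(1))/\gamma\big).
$$

*Step 3: return to the true process.* On $\Omega_\gamma$,

$$
\int_0^{T/\gamma}|\tilde E|^2dt\le C\big(\gamma^{-5/9}+m+\gamma L^2\big)\le C\gamma^{-5/9}.
$$

Since $\varepsilon\ge\gamma^{1/5}$, it follows that

$$
\int_0^{T/\gamma}|\nu^{-1}\tilde E|^2dt\le\vartheta:=C\gamma^{-43/45}=o(1/\gamma).
$$

The density $d\mathbb P/d\mathbb Q$ is the stochastic exponential of $\int\nu^{-1}\tilde E\cdot d\tilde B$. For $q>1$, its $q$-th power is bounded on $\mathcal D_Y$ by $e^{q^2\vartheta/2}$ times a positive martingale of mean one. Hölder's inequality gives

$$
\mathbb P(\mathcal D_Y)\le e^{q\vartheta/2}\,\mathbb Q(\mathcal D_Y)^{1-1/q}.
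$$

Letting $\gamma\to0$, then $q\to\infty$ and $\delta\to0$, proves (11).

Finally, solutions are defined pathwise. If a campaign of size $M$ succeeds, then one of its $M$ deterministic signals succeeds for the same realization of the noise. Its probability of success is therefore at most

$$
\mathbb P(\Omega_\gamma^c)+M\exp\big(-(\mathcal C-o(1))/\gamma\big),
$$

which tends to zero. ∎

## 6. Intermittent signals that erase the memory

A *schedule* is a piecewise constant function $s:[0,L)\to\{-1,0,1\}^n$. Audience $a$ is to be held at zero field when $s_a=0$, in which case we call it *idle*. Otherwise it is to be saturated with sign $s_a$. Its activity $f_a$ is the time average of $s_a^2$. The schedule is *uncorrelated* if $s_as_b$ has average zero for all $a\ne b$.

For a fixed matrix $K$, the *period map* $P$ is the time-$L$ propagator of

$$
\dot y=(KD(t)-1)y,\qquad D(t)=\operatorname{diag}\big(1-s_a(t)^2\big).\tag{13}
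$$

We use weak couplings between audiences, with a prescribed sign pattern. Let $\omega_{ab}=1$ for $a\ne b$, except that $\omega_{12}=\omega_{21}=-1$ when $n\ge4$. Call $K$ *admissible* if

$$
K_{ab}=-\alpha\,\omega_{ab}\quad(a\ne b),\qquad 0<\alpha\le\frac{\min_aK_{aa}}{4n^2}.
$$

Such a matrix is positive definite. For $n\ge3$ it contains a frustrated triangle, meaning one whose three couplings have negative product.

**Lemma 3.** *Let $K$ be admissible, let $f\in(0,1)^n$, and fix an index $c$. Put*

$$
\chi=\sum_aK_{aa}(1-f_a),\qquad \chi'=\sum_{a\ne c}K_{aa}(1-f_a),\qquad \mathcal R=\chi+n\chi'-d.
$$

*For every $\eta>0$ there is an uncorrelated schedule with activities $f$ whose period map sends the unit ball into a union of at most $e^{(\mathcal R_++\eta)L}$ balls of radius $1/4$. If $\mathcal R<0$, the single ball centred at the origin suffices.*

The proof is in Appendices B and C. When $\chi'$ is small, almost all the instability is produced by audience $c$. The lemma says that it can be spread over $d$ directions, each damped at rate one.

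**Proof of Theorem (b).**

*Step 1: a plan on the slow time scale.* Let $\tau=\gamma t$. We construct a path $K^0(\tau)$ starting at $K(0)$ and solving

$$
\frac{dK^0_{ab}}{d\tau}=\Lambda\sqrt{w_aw_b}\,c_{ab}-K^0_{ab},\tag{14}
$$

where $c_{ab}$ is the average of $s_as_b$ in the schedule being used, so that $c_{aa}=f_a$. Fix a small $\delta>0$, and put

$$
\zeta=2(n+2)\Lambda\delta,\qquad \alpha=\frac{\delta\min_a\lambda_a}{4n^2}.
$$

In a preliminary stage of duration $\tau_0$, all audiences are saturated. Their diagonal couplings remain $\lambda_a$. For $a\ne b$, choose constants $c_{ab}$ such that

$$
\Lambda\sqrt{w_aw_b}\,\big(e^{-\tau_0}+c_{ab}(1-e^{-\tau_0})\big)=-\alpha\,\omega_{ab}.
$$

For large $\tau_0$ we have $\sum_{a<b}|c_{ab}|\le1$. These correlations are then realized by giving each $s\in\{\pm1\}^n$ the time fraction $2^{-n}(1+\sum_{a<b}c_{ab}s_as_b)$. We use period $2$, so the period map is $e^{-2}$ times the identity and maps the unit ball into the ball of radius $1/4$.

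Afterwards all schedules are uncorrelated, and the audiences are treated one at a time. In stage $c=1,\dots,n$, set $f_a=\delta$ for $a<c$ and $f_a=1-\delta$ for $a>c$. Write $\kappa=K^0_{cc}$ and $\lambda=\lambda_c$, and let

$$
U=\{\kappa:\ \kappa(1-\kappa/\lambda)+\zeta\ge d\}.
$$

Choose

$$
f_c=\begin{cases}\delta,&\kappa\in U,\\[2pt] \delta\big(\lfloor\kappa/(\lambda\delta)\rfloor-1\big),&\kappa\notin U,\end{cases}
$$

and end the stage when $\kappa=2\lambda\delta$. Then $\delta\le f_c\le1-\delta$ and $d\kappa/d\tau\le-\lambda\delta$. The plan thus has a finite total duration $T$, and the activities are piecewise constant.

Each diagonal entry stays above $\lambda_a\delta$, and stays below $2\lambda_a\delta$ once its stage is over. The off-diagonal entries equal $-\alpha e^{-(\tau-\tau_0)}\omega_{ab}$. Hence $K^0$ is admissible throughout these stages, and $\|K^0(T)\|\le3\Lambda\delta$.

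During stage $c$ we have $\chi'\le2\Lambda\delta$. Off $U$ we also have $f_c>\kappa/\lambda-2\delta$, so

$$
\mathcal R\le\kappa(1-\kappa/\lambda)+\zeta-d<0.
$$

On $U$ we have $\mathcal R\le\kappa-d+\zeta$. The contribution of the stage to $\int\mathcal R_+\,d\tau$ is therefore at most

$$
\int_U\frac{(\kappa-d+\zeta)_+}{\kappa-\lambda\delta}\,d\kappa .
$$

By (8), this tends to $d\,\Phi(\lambda/d)$ as $\delta\to0$. Fix $\delta$ so small that

$$
3\Lambda\delta<\theta,\qquad \int_{\tau_0}^T\mathcal R_+\,d\tau<\mathcal C'.
$$

If all $\lambda_a<4d$, take $\delta$ smaller still, so that every set $U$ is empty. Then $\mathcal R<0$ throughout.

*Step 2: finitely many schedules suffice.* Fix $\eta>0$ with $\int_{\tau_0}^T\mathcal R_+\,d\tau+2\eta T<\mathcal C'$. At each $\tau\ge\tau_0$, Lemma 3 provides a schedule. Its period map changes by at most $1/8$ in norm under sufficiently small, possibly time-dependent, changes of $K$ and $D$ in (13).

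Apply compactness on each closed interval where the stage and the activities are constant. This divides $[0,T]$ into finitely many intervals, each with a single schedule. On each interval, $K^0$ remains within half of the allowed tolerance of that schedule, and the value of $\mathcal R_+$ used to construct the schedule exceeds $\mathcal R_+(\tau)$ by at most $\eta$.

In the original time, repeat each schedule over its interval, switching only at the end of a period. Call the resulting function $s(t)$. For a large constant $R$, define the target trajectory

$$
X^*(t)=R\,s(t),\qquad \dot K^*=\gamma\big(\Lambda H(X^*)H(X^*)^{\mathsf T}-K^*\big),\qquad K^*(0)=K(0).
$$

As $R\to\infty$ we have $H_a(\pm R)\to\pm\sqrt{w_a}$ and $H_a'(\pm R)\to0$. Averaging over periods and comparing with (14) gives

$$
\sup_{t\le T/\gamma}\|K^*(t)-K^0(\gamma t)\|\le o_R(1)+O(\gamma).
$$

Fix $R$ large enough that two things hold for all small $\gamma$. First, $\|K^*(T/\gamma)\|$ is below $\theta$ by a fixed margin. Second, in every period the propagator $P^*$ of

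$$
\dot y=\big(K^*\operatorname{diag}(H_a'(X_a^*))-1\big)y
$$

is within $1/8$ of the period map $P$ of the schedule in use.

*Step 3: following the target.* Send the signal

$$
d\hat Y=dX^*+\big(X^*-K^*H(X^*)\big)dt+\text{corrective impulses},
$$

with $X_a^*(0^-)=\beta\sqrt{w_a}\,u_0$. Between corrections, the deviation $y=X-X^*$ satisfies

$$
dy=\big(-y+KH(X^*+y)-K^*H(X^*)+E\big)dt+\nu\,d\hat B.\tag{15}
$$

With probability tending to one, $y(0)=o(1)$, and the integrals of $E\,dt+\nu\,d\hat B$ over all subintervals of all periods are uniformly $o(1)$. For $E$ this is Lemma 1. For the noise it follows from a Gaussian union bound, since $\|\nu\|^2\log(1/\gamma)\to0$. We work on this event.

Let $t_j$ be the starting times of the periods, and put $\rho_j=\rho_0e^{A\gamma t_j}$. For constants $b\le1$, $A$ and $\rho_0$ chosen below, we maintain

$$
|y(t_j)|\le\rho_j,\qquad \|K(t_j)-K^*(t_j)\|\le b\rho_j.\tag{16}
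$$

Suppose (16) holds at $t_j$. For small $\gamma$, Gronwall's inequality gives $|y|\le C\rho_j$ throughout the period. Linearizing (15) and comparing the equations for $K$ and $K^*$, we get

$$
\begin{aligned}
|y(t_{j+1}^-)-P^*y(t_j)|&\le C_1(\rho_j^2+b\rho_j)+o(1),\\
\|K(t_{j+1})-K^*(t_{j+1})\|&\le b\rho_j+C_1\gamma(t_{j+1}-t_j)\rho_j .
\end{aligned}
$$

The constant $C_1\ge1$ depends on the finitely many schedules, but not on $b$, $A$ or $\rho_0$. Choose $b=1/(4C_1)$, then $A=C_1/b$, and then $\rho_0$ with $C_1\rho_0e^{AT}\le1/4$. The second inequality in (16) is then preserved.

Moreover, $y(t_{j+1}^-)/\rho_j$ lies within

$$
\tfrac14+\tfrac18+\tfrac14+\tfrac14+o(1)<1
$$

of a centre in the covering of Lemma 3. The campaigner observes the audience means, selects the nearest centre $p$, and sends the impulse $-\rho_jp$. This restores the first inequality in (16).

Taking $\rho_0$ small enough, (16) and Lemma 1 give $\beta\|J(T/\gamma)\|\le\theta$. The number of possible signals is at most the product of the numbers of centres, so

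$$
\gamma\log M\le\int_{\tau_0}^T\mathcal R_+\,d\tau+2\eta T+o(1)\le\mathcal C'.
$$

If $\mathcal R<0$ throughout, the only centre is the origin. No correction is sent and the campaign is blind. ∎

## 7. Conclusions

The persistence of a collective memory and its resistance to intervention are governed by different thresholds. To make a society forget, a campaign must keep opinions close to neutral, where the old couplings amplify small disturbances. Strong pulses suppress this amplification, but they also renew the couplings. Above $\Lambda\max_aw_a=4d$ no timing of the pulses resolves the conflict, and (5) gives the information needed to overcome it.

Addressing several audiences helps more than their sizes would suggest. By first creating weak frustrated relations among them, a campaign can pass the instability of one audience to the others. Order-preserving structure limits this transfer for two or three audiences. From four audiences onwards it is complete.

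The hypotheses delimit these conclusions. The impossibility result uses background noise of strength at least $\gamma^{1/5}$, and does not treat the case where finite-size fluctuations are the only disturbance. It covers any fixed number of memory times. Over longer periods an audience may split into subgroups with different histories, and Lemma 1 no longer applies. The successful campaigns use impulses and knowledge of the model parameters. Thresholds under an amplitude constraint, and blind erasure exactly at the threshold, remain open.

## Appendix A. Proof of Lemma 1

Let $z_i$ solve $dz_i=-z_i\,dt+\sigma\,dW_i$ with $z_i(0)=u_i(0)-u_0$. These are independent stationary Ornstein–Uhlenbeck processes. The function $\varphi(p,z)=g(p+z)-G(p)$ has mean zero under their stationary law. Define

$$
\Theta(t)=\sum_a\Big(|\bar z_a(t)|+\sup_p\Big|\frac1{w_aN}\sum_{i\in\mathcal A_a}\varphi(p,z_i(t))\Big|\Big),
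$$

$$
\Gamma(t,t')=\sum_a\sup_{p,p'}\Big|\frac1{w_aN}\sum_{i\in\mathcal A_a}\varphi(p,z_i(t))\,\varphi(p',z_i(t'))\Big| .
$$

We have $\varphi(p,z)=\int_{-\infty}^p\partial_p\varphi$, and $\int_{\mathbb R}\|\partial_p\varphi(p,z_i)\|_{L^4}\,dp<\infty$. Each supremum is therefore bounded by the integral, over $p$ or over $(p,p')$, of the absolute value of the corresponding average of derivatives.

Apply Minkowski's inequality and the moment bounds for independent sums. Centred functions of $z_i(t)$ and $z_i(t')$ have correlation at most $e^{-|t-t'|}$ in absolute value, so

$$
\mathbb E\,\Theta(t)^4\le CN^{-2},\qquad \mathbb E\,\Gamma(t,t')\le C\big(e^{-|t-t'|}+N^{-1/2}\big).
$$

Consequently $\Xi^2:=\gamma^2\iint_{[0,T/\gamma]^2}\Gamma$ has mean at most $C\gamma^{1/2}$. Let $\Omega_\gamma$ be the event that

$$
\Xi^2\le\gamma^{4/9},\qquad \int_k^{k+1}\Theta^2\,dt\le\gamma^{4/9}\quad\text{for all integers }0\le k\le T/\gamma .
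$$

Markov's inequality gives $\mathbb P(\Omega_\gamma^c)\le C(\gamma^{1/18}+\gamma^{1/9})$. This event does not involve the signal.

On $\mathbb R^N$ use the norm $|v|_N^2=N^{-1}\sum_iv_i^2$. Let $\tilde J$ be the block-constant matrix

$$
\tilde J_{ij}=\frac{K_{ab}}{\beta N\sqrt{w_aw_b}}\qquad(i\in\mathcal A_a,\ j\in\mathcal A_b).
$$

Then $\beta\|\tilde J\|=\|K\|$. The matrix $\tilde J$ solves (2), diagonal included, with $g(u_i)$ replaced by $G(\bar u_a)$. Put $\Delta(t)=\sup_{t'\le t}\|J(t')-\tilde J(t')\|$.

The residuals $r_i=u_i-\bar u_a-z_i+\bar z_a$ satisfy

$$
\dot r=-r+\Pi Jg(u),\qquad r(0)=0,
$$

where $\Pi$ subtracts the audience means. Since $\Pi\tilde J=0$, we have $|r(t)|_N\le\Delta(t)$. Hence, up to a vector of norm at most $C(\Delta+\Theta)$, the vector with entries $g(u_i)-G(\bar u_a)$ equals the vector $\phi$ with entries $\varphi(\bar u_a,z_i)$.

For any scalar function $h$ with $|h|\le1$, expanding the square gives

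$$
\Big|\gamma\int_0^th(t')\phi(t')\,dt'\Big|_N^2\le\Xi^2 .
$$

Now integrate (2) for $J$ and for $\tilde J$, and subtract. Apart from a diagonal matrix of norm at most $J_0/N$, the difference is a sum of two exponentially weighted integrals of rank-one matrices. In each, one factor has entries $g(u_i)-G(\bar u_a)$ and the other has norm at most one. Applying the last bound to these integrals or their transposes, we obtain

$$
\Delta(t)\le C\Big(\Xi+N^{-1}+\gamma\int_0^t(\Delta+\Theta)\,dt'\Big).
$$

On $\Omega_\gamma$, Gronwall's inequality yields $\Delta(T/\gamma)\le C\gamma^{2/9}$, which is the first assertion.

Finally, the mean of $g(u_i)$ over $\mathcal A_a$ differs from $G(\bar u_a)$ by at most $C(\Delta+\Theta)$. Thus $|E|\le C(\Delta+\Theta)$, which gives the second assertion. ∎

## Appendix B. Steering by frustration

Let $K$ be admissible, and let $v_a$ be the columns of $K^{1/2}$, so that $v_a\cdot v_b=K_{ab}$. Put $V_a(t)=\exp(t\,v_av_a^{\mathsf T})$. A *word* is a finite product of matrices $V_a(t)$ with $t\ge0$, and its *duration* is the sum of the times. The transpose of a word is a word of the same duration.

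**Lemma 4.** *(i) If $n=3$, then for every unit vector $p$ there is a word $W$ with $p\cdot Wp=0$.*

*(ii) If $n\ge4$, there is $L_0$ such that, for all unit vectors $p,p'$, some word of duration at most $L_0$ maps $p$ to a multiple of $p'$.*

*Proof of (i).* Choose $a$ with $v_a\cdot p\ne0$, and let $b,c$ be the other indices. The function

$$
t\mapsto p\cdot V_a(t)V_b(t)V_c(t)V_a(t)\,p
$$

equals $1$ at $t=0$. For large $t$ it has the sign of $(v_a\cdot p)^2K_{ab}K_{bc}K_{ca}$, which is negative. It therefore has a zero.

*Proof of (ii).* Write vectors as $\sum_a\ell_av_a$, identifying positive multiples, and define

$$
\hat\ell_a=\frac{\alpha}{K_{aa}}\sum_{b\ne a}\omega_{ab}\ell_b,\qquad |\hat\ell_a|\le\frac{\|\ell\|_\infty}{4n}.
$$

The matrix $V_a(t)$ multiplies $\ell_a-\hat\ell_a$ by $e^{tK_{aa}}$ and leaves the other coordinates fixed. We call this a *push*, and its inverse a *pull*. It suffices to take $p'$ to a multiple of $p$ by pulls of bounded total duration.

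*1. Rescaling.* A pull of bounded duration reduces $|\ell_a|$ to any smaller value that is at least $\|\ell\|_\infty/(2n)$, without changing its sign. This has two consequences.

First, a vector with no zero coordinate can be pulled to its sign vector. Reduce all larger coordinates to $\max(\|\ell\|_\infty/2,\min_a|\ell_a|)$, and repeat. The duration is bounded in terms of $\|\ell\|_\infty/\min_a|\ell_a|$.

Second, a sign vector can be pulled, in bounded duration, to any vector with the same signs in the open set

$$
O=\Big\{\ell:\ \min_a|\ell_a|>\frac{\|\ell\|_\infty}{2n}\Big\}.
$$

*2. Copying.* In a sign vector $s$, any entry $s_b$ can be replaced by $\omega_{ab}s_a$, for any $a\ne b$. Indeed, reduce all coordinates except $a$ to modulus $1/n$. Then $\hat\ell_b$ has sign $\omega_{ab}s_a$. Pull $\ell_b$ close to $\hat\ell_b$, and rescale.

*3. Copying connects all sign vectors.* Recall that $\omega_{12}=-1$ and all other $\omega_{ab}=1$. Copying within $\{1,2,3\}$ runs through the cycle

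$$
(+,+,+)\to(+,-,+)\to(+,-,-)\to(-,-,-)\to(-,+,-)\to(-,+,+)\to(+,+,+).
$$

The two remaining states, $\pm(+,+,-)$, enter this cycle when index $3$ copies index $1$.

Along the cycle $s_3$ takes both signs. By copying from it we can give $s_4,\dots,s_n$ any prescribed values, and then move to any state of the cycle.

Suppose instead that the target on $\{1,2,3\}$ is $(+,+,-)$. If $s_4=+$, go to $(-,+,-)$ and let index $1$ copy index $4$. If $s_4=-$, go to $(+,+,+)$ and let index $3$ copy index $4$. The opposite target is symmetric.

*4. Every nonzero vector can be pulled to one with no zero coordinate.* If $\ell_b=0$, slightly reduce a largest coordinate if necessary, so that $\hat\ell_b\ne0$. Then pull $\ell_b$ away from zero. Repeat for each zero coordinate.

*5. Every nonzero vector can be pushed into $O$.* Since $K$ is invertible, $\ell_b\ne\hat\ell_b$ for some $b$. Push this coordinate until, after normalization, $|\ell_b|=1$ and every other coordinate satisfies $|\ell_a|<2\alpha/(nK_{aa})$.

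Now treat the other coordinates in turn. When $a$ is treated, all coordinates except $b$ have modulus at most $1/n$, so

$$
|\hat\ell_a|\ge\frac{2\alpha}{nK_{aa}}>|\ell_a|.
$$

Thus $\ell_a$ can be pushed to modulus $1/n$. The final vector lies in $O$.

To conclude, use step 5 to choose a word $W_1$ with $W_1p\in O$. By steps 4, 1 and 3, pull $p'$ to the sign vector of $W_1p$. By step 1, pull it on to $W_1p$, and finally apply $W_1^{-1}$.

The moves chosen in steps 4 and 5 work on neighbourhoods of $p'$ and $p$, and the remaining durations are locally bounded. Compactness of the pairs of unit vectors gives a uniform $L_0$. ∎

## Appendix C. Proof of Lemma 3

We specify a schedule by its successive sets $S$ of idle audiences and their durations. On each piece we give the saturated audiences all combinations of signs for equal times. This makes the schedule uncorrelated and does not affect (13).

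The period map is $P=e^{-L}K^{1/2}\tilde PK^{-1/2}$, where $\tilde P$ is the ordered product of the matrices

$$
A_S(t)=\exp\Big(t\sum_{a\in S}v_av_a^{\mathsf T}\Big).
$$

In particular, every word can be inserted into a schedule. Write $\mu_1\ge\dots\ge\mu_n$ for singular values. All singular values of such products are at least one. If the activities are $f$, then $\det\tilde P=e^{\chi L}$.

We construct schedules with activities $f$ and $L\to\infty$ such that

$$
\log\|\tilde P\|\le\big(\chi/d+\chi'+o(1)\big)L.\tag{17}
$$

Let $\pi_S=\prod_{a\in S}(1-f_a)\prod_{a\notin S}f_a$, which is positive. Start with $m$ rounds, each using every set $S$ for time $m\pi_S$. This gives $k=2^nm$ pieces $A_1,\dots,A_k$, with total duration $m^2$ and activities $f$.

Removing the rank-one term $v_cv_c^{\mathsf T}$ and using eigenvalue interlacing shows that

$$
\mu_2(A_S(t))\le\exp\Big(t\sum_{a\in S\setminus\{c\}}K_{aa}\Big).
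$$

For $n\ge2$ it follows that

$$
\prod_j\mu_2(A_j)\le e^{\chi'm^2},\qquad \max_j\mu_1(A_j)\le e^{Cm}.\tag{18}
$$

We shall insert $O(m)$ words of bounded duration. Since every $\pi_S$ is positive, we can then append pieces of total duration $O(m)$ which restore the proportions $\pi_S$ exactly. The appended pieces multiply the norm by at most $e^{O(m)}$, and the final length is $L=m^2+O(m)$.

*The case $n\le2$.* No insertion is needed, because $\|\tilde P\|\le\det\tilde P=e^{\chi L}$ and $d=1$.

*The case $n=3$.* Split each piece into two equal halves $A$, and let $p$ be a unit top eigenvector of $A$. Between the halves insert a word $W$ with $p\cdot Wp=0$. Only $2^n$ different words are needed, since $p$ depends only on $S$.

Write $A=\mu_1pp^{\mathsf T}+A'$, where $\|A'\|=\mu_2$. In the product $AWA$ the term containing $\mu_1^2$ vanishes, so

$$
\|AWA\|\le3\|W\|\,\mu_1(A)\,\mu_2(A).
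$$

Multiply these bounds, using $\mu_1(A)\le\det A$ and (18). The logarithm of the norm is at most $(\chi+\chi')m^2/2+O(m)$, which gives (17).

*The case $n\ge4$.* Set $P_1=1$ and $P_{j+1}=A_jW_jP_j$. Let $p$ be a unit top eigenvector of $A_j$, and let $p'$ be a left singular vector of $P_j$ for its smallest singular value. By Lemma 4 and transposition, choose a word $W_j$ of bounded duration with $W_j^{\mathsf T}p$ parallel to $p'$.

The strongest stretch of $A_j$ then acts on the direction that has been stretched least so far. Decomposing $A_j$ as above gives

$$
\|P_{j+1}\|\le C\mu_2(A_j)\|P_j\|+C\mu_1(A_j)\,\mu_n(P_j).
$$

Every factor has determinant at least one, so

$$
\mu_n(P_j)\le(\det P_j)^{1/n}\le e^{\chi L/n}.
$$

Iterating the recursion and using (18), we obtain

$$
\|P_{k+1}\|\le(k+1)\,C^k\,e^{\chi'm^2+Cm}\,e^{\chi L/n}.
$$

Since $k=O(m)$, this proves (17).

*The covering.* An ellipsoid with semi-axes $\mu_j(P)$ is covered by $C\prod_j\max(1,\mu_j(P))$ balls of radius $1/4$. Conjugation by $K^{1/2}$ changes singular values by bounded factors. The number of balls is thus at most

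$$
C\max_{0\le j\le n}\ e^{-jL}\,\mu_1(\tilde P)\cdots\mu_j(\tilde P).
$$

For $j\le d$, bound each factor by (17). For $j>d$, bound the product by $\det\tilde P=e^{\chi L}$. In both cases the result is at most $e^{(\mathcal R_++o(1))L}$.

If $\mathcal R<0$, then $\chi/d+\chi'<1$, and (17) gives $\|P\|\to0$. Taking $m$ large proves the lemma. ∎
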